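# A sharp threshold for recognizing approximate simultaneous diagonalizability by congruence from small subfamilies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A family of positive definite $n\times n$ matrices is simultaneously diagonalizable by congruence (SDC) as soon as every three of its members are. We determine how much of this principle survives under relative perturbations. Suppose that every $s$ members, $3\le s\le n+1$, are within relative distance $\epsilon$ of being SDC. We show that this bounds the distance of the whole family from being SDC if and only if $\epsilon<\frac12\log\frac{n}{n-s+1}$. Below this threshold, the bound is linear in $\epsilon$ and depends neither on the number of matrices nor on their condition numbers. In particular, triples suffice up to a noise level of about $1/n$, and $n+1$ is the smallest subfamily size that suffices at all noise levels. For small $\epsilon$, the constant in the bound is polynomial in $n$.

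## 1 Introduction

Real symmetric $n\times n$ matrices $A_1,\ldots,A_d$ are *simultaneously diagonalizable by congruence* (SDC) if one invertible matrix $X$ makes all $X^TA_kX$ diagonal. In blind source separation, the $A_k$ are often covariance matrices [16]. They are then positive definite, possibly ill-conditioned, and $d$ can be much larger than $n$.

He and Kressner [7] proved that diagonalizing two random linear combinations diagonalizes an SDC family, and that this is robust for regular families close to an SDC family. Such guarantees take the closeness for granted. Two matrices cannot confirm it, because every positive definite pair is SDC. For the exact property, three matrices can: the family is SDC if and only if the matrices $A_1^{-1/2}A_kA_1^{-1/2}$ commute [14], and this is a condition on triples. Measured data never satisfy it exactly, which raises the following question.

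*If all small subfamilies are nearly SDC, each with its own transformation matrix, is the whole family nearly SDC?*

Let $\delta(\mathcal A)$ be the size of the smallest relative perturbation that makes the family $\mathcal A$ SDC, and let $\delta_s(\mathcal A)$ be its maximum over subfamilies with at most $s$ members (Definition 1). In this paper, we show that the answer changes abruptly at the noise level
$$\epsilon_{n,s}=\frac12\log\frac{n}{n-s+1},\qquad 3\le s\le n+1, \tag{1.1}$$
where $\epsilon_{n,n+1}=\infty$. For each $\epsilon<\epsilon_{n,s}$, all families with $\delta_s\le\epsilon$ satisfy $\delta\le C\delta_s$, with $C$ depending only on $n,s,\epsilon$. For $s\le n$, there are families with $\delta_s\le\epsilon_{n,s}$ and arbitrarily large $\delta$. For $n=100$, for example, triples are conclusive up to a relative error of about one percent, and not beyond. We also obtain the explicit bound $\delta\le Cn^{15/2}\delta_3$ for $\delta_3\le cn^{-12}$, with absolute constants $c,C$.

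### 1.1 Connection with Helly theorems for adapted bases

A basis is *adapted* to a subspace if some of its vectors span that subspace. Klyachko [12, Theorem 6.1.2] proved that subspaces of an $n$-dimensional space have a common adapted basis whenever every $n+1$ of them do. This was recently extended to matroids by Jafari and Kaveh [9], and to lattices over a discrete valuation ring by Kashyap, Kaveh, Manon and Tsvelikhovskiy [10].

The last result is the closest to ours. We turn degenerating matrix families into lattices, and boundedness for $s=n+1$ could be deduced from [10] together with Lemma 2 and this degeneration. For $s\le n$, the statement for lattices is false. The thresholds (1.1) come from metric information that lattices do not record.

We use that information in the spirit of work on angles between subspaces [4, 11, 6]. By the decomposition theorem of Grinbaum-Reizis and Oppenheim [6, Theorem 2.6], $m$ subspaces whose pairwise angles have cosine less than $1/(m-1)$ have a common adapted basis. Theorem 6 below passes from pairs to subcollections of any size.

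### 1.2 Connection with perturbation theory for joint diagonalization

The analyses in [1, 7] start from an SDC family close to the entire input, whereas our task is to produce one. Results on almost commuting matrices [15, 5] do produce one. However, they give fractional powers of the commutator norms, and applying them after whitening brings in the condition numbers of the $A_k$. We use an estimate of this kind only on blocks where all matrices are close to multiples of the identity.

### 1.3 Organization

Section 2 defines the error measure and removes the dependence on $d$. Section 3 establishes the threshold (1.1). Section 4 proves the linear bounds.

## 2 Preliminaries

Throughout, $n\ge2$, families are finite, and their members are symmetric positive definite. We write $\|\cdot\|$ for the Euclidean and spectral norms, $[m]=\{1,\ldots,m\}$, and
$$\operatorname{dist}(A,B)=\min\{\epsilon\ge0: e^{-\epsilon}B\preceq A\preceq e^{\epsilon}B\}$$
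for the Thompson metric.

**Definition 1.** For $\mathcal A=(A_1,\ldots,A_d)$, let
$$\delta(\mathcal A)=\min_{X,D_1,\ldots,D_d}\ \max_k\ \operatorname{dist}(X^TA_kX,D_k),$$
with $X$ invertible and $D_k$ positive diagonal. Let $\delta_s(\mathcal A)$ be the largest value of $\delta$ on subfamilies with at most $s$ members.

The minimum is attained, since normalizing $D_1=I$ confines a minimizing sequence to a compact set. The value $\delta(\mathcal A)$ is unchanged by a common congruence, by rescaling members, and by appending positive linear combinations of members. It is $1$-Lipschitz with respect to $\max_k\operatorname{dist}(A_k,B_k)$.

**Lemma 2.** *Every family $\mathcal A$ has a subfamily $\mathcal B$ with at most $n^2$ members such that $\delta(\mathcal A)\le2\delta(\mathcal B)+4\log n$.*

*Proof.* We use Auerbach's determinant argument. The norm $\|T\|_k=\|A_k^{1/2}TA_k^{-1/2}\|$ is the maximum of the functionals $T\mapsto u^TA_k^{1/2}TA_k^{-1/2}v$ over unit vectors $u,v$. Among these functionals, for all $k$, choose $n^2$ whose determinant has maximal modulus. Let $\mathcal B$ consist of the matrices involved. By Cramer's rule, every other functional is a combination of the chosen ones with coefficients in $[-1,1]$. Hence $\max_{\mathcal A}\|T\|_k\le n^2\max_{\mathcal B}\|T\|_k$.

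Let $X$ attain $\delta(\mathcal B)$ and let $S$ be a diagonal sign matrix. Then $\|XSX^{-1}\|_k\le e^{\delta(\mathcal B)}$ on $\mathcal B$, so $\|XSX^{-1}\|_k\le M:=n^2e^{\delta(\mathcal B)}$ on $\mathcal A$. For $G=X^TA_kX$, this means $SGS\preceq M^2G$, or equivalently $G\preceq M^2SGS$. Averaging over $S$ gives $\operatorname{dist}(G,\operatorname{diag}G)\le2\log M$. ∎

## 3 The exact threshold

### 3.1 A family at the threshold

Let $a_1,\ldots,a_{n+1}\in\mathbb R^n$ be the unit vertices of a regular simplex, so that $a_i^Ta_j=-1/n$ for $i\ne j$. For $0<\tau<1$, let $\mathcal A_\tau$ consist of the matrices $A_k=I-(1-\tau)a_ka_k^T$.

**Lemma 3.** *For $3\le s\le n$, we have $\delta_s(\mathcal A_\tau)\le\epsilon_{n,s}$ and $\delta(\mathcal A_\tau)\ge\frac14\log\frac1{4\tau}$.*

*Proof.* Fix a set $R$ of $s$ indices and let $w\neq0$ be the mean of the $a_i$, $i\in R$. For $\gamma\ge1$, the vectors $x_i=a_i+(\gamma-1)w$, $i\in R$, are a basis of the span of these $a_i$. For distinct $i,j\in R$,
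$$x_i^Tx_j=-\tfrac1n+(\gamma^2-1)\|w\|^2,\qquad x_i^Ta_j=-\tfrac1n+(\gamma-1)\|w\|^2.$$
Let $\gamma_0>1$ be the value at which the first quantity vanishes. On $[1,\gamma_0]$, both quantities lie in $[-1/n,0]$ and the second is negative.

For distinct $i,k\in R$, the number $x_k^TA_kx_i$ does not depend on $i,k$. It is negative at $\gamma=1$ and positive at $\gamma_0$, so we can choose $\gamma$ to make it zero. The matrix $(x_i^TA_kx_j)_{i,j\in R\setminus\{k\}}$ has a constant off-diagonal entry
$$b=x_i^Tx_j-(1-\tau)(x_i^Ta_k)^2\in\big[-\tfrac{n+1}{n^2},0\big].$$
Its diagonal entries exceed $b$ by $\frac12\|a_i-a_j\|^2=\frac{n+1}n$. Its eigenvalues are therefore $\frac{n+1}n$ and $\frac{n+1}n+(s-1)b$, whose ratio is at most $n/(n-s+1)$. Appending an orthonormal basis of the orthogonal complement of the $x_i$ proves the first bound.

For the second, let $\kappa=e^{2\delta(\mathcal A_\tau)}$. Choose $X$ with unit columns and diagonal $D_k$ with $D_k\preceq X^TA_kX\preceq\kappa D_k$. Since $\sum_kA_k$ is a multiple of $I$, summing these inequalities gives $X^TX\preceq\kappa I$. Writing $a_k=Xy$, we get $\|y\|^2\ge1/\kappa$ and $y^TD_ky\le\tau$. Thus some column $x$ of $X$ satisfies
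$$\sin^2\angle(x,a_k)\le x^TA_kx\le\kappa^2\tau.$$
Two of the $n+1$ indices $k$ share a column. The lines through the corresponding vertices meet at an angle of at least $\pi/3$, so $\kappa^2\tau\ge1/4$. ∎

### 3.2 A structural bound for subspaces

Let $V$ be a Euclidean space of dimension $n$. A collection of subspaces is *split* if it has a common adapted basis. It is *$\kappa$-split* if there is such a basis whose Gram matrix has condition number at most $\kappa$. Any two subspaces are split. Passing to the dual basis shows that both notions are preserved by taking orthogonal complements.

We call $W_1,\ldots,W_m$ *critical* if they are not split but every $m-1$ of them are. Put $W_S=\bigcap_{i\in S}W_i$, with $W_\emptyset=V$. The *restriction to $S$* is the collection $(W_{S\cup\{i\}})_{i\notin S}$ in $W_S$. A *relation* among subspaces $U_i$ is a tuple of vectors $z_i\in U_i$ with sum zero. It is *trivial* if it is a sum of relations that each involve only two subspaces.

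The next lemma is a version of the homological criterion for distributivity; see [17, Chapter 1].

**Lemma 4.** *Let $W_1,\ldots,W_m$ be critical. There is $p$ with $1\le p\le m-2$ such that:*

*(i) The restriction to every set $S$ of size $p-1$ has a nontrivial relation.*

*(ii) For every $l$ and every $T\subseteq[m]\setminus\{l\}$ of size $p$, each basis adapted to $(W_i)_{i\neq l}$ contains a vector that lies in $W_T$ but in no $W_j$ with $j\notin T\cup\{l\}$.*

*In particular, $n\ge\binom{m-1}p$, and no $W_i$ contains another.*

*Proof.* Consider the chain complex with $j$th term $\bigoplus_{|T|=j}W_T$, whose boundary map is the alternating sum of the inclusions. Let $H_j(S)$ be the homology of the corresponding complex for the restriction to $S$. Thus $H_1(S)$ is the space of relations modulo trivial ones. For a split collection, the complex is a direct sum of augmented chain complexes of simplices, one for each basis vector. Its homology therefore vanishes in positive degrees.

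Choose a complement $Z_S$ of $\sum_{i\notin S}W_{S\cup\{i\}}$ in $W_S$, so that $\dim Z_S=\dim H_0(S)$. By downward induction, $W_S=\sum_{T\supseteq S}Z_T$. Since the collection is not split, $\sum_S\dim Z_S>n$. On the other hand, the Euler characteristics $\sum_{T\supseteq S}(-1)^{|T\setminus S|}\dim W_T$ add up to $n$. Hence $H_j(S)\ne0$ for some $S$ and some $j\ge1$.

For any $S$ and $i\notin S$, the summands not involving $i$ form the complex of a split collection. The quotient by this subcomplex is the complex for $S\cup\{i\}$, shifted by one. The long exact sequence gives $H_{j+1}(S)\cong H_j(S\cup\{i\})$ for $j\ge1$. Up to isomorphism, $H_j(S)$ thus depends only on $p=j+|S|$, which proves (i). The restriction in (i) is not split, so $m-p+1\ge3$.

For (ii), pick $i\in T$ and a nontrivial relation $(z_j)$ of the restriction to $T\setminus\{i\}$. If $z_i$ were in $\sum_{j\notin T}W_{T\cup\{j\}}$, we could subtract a trivial relation to make $z_i=0$. This is impossible, because the collection without $W_i$ is split. So $W_T\ne\sum_{j\notin T}W_{T\cup\{j\}}$, which gives (ii). The last two assertions follow from (ii) by varying $T$ and $l$. ∎

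Part (i) of the following lemma uses an averaging argument similar to Knabe's for spectral gaps [13]. Part (ii) is a case of [6, Theorem 2.6]; we include a short proof based on an angle estimate from [11].

**Lemma 5.**

*(i) If $U_1,\ldots,U_q$ have a nontrivial relation and every $r$ of them are $\kappa$-split, where $2\le r<q$, then $1-1/\kappa\ge r/q$.*

*(ii) If $W_1,\ldots,W_m$ are critical and every two of them are $\kappa$-split, then $1-1/\kappa\ge2/m$.*

*Proof.* (i) Choose a nonzero relation $(z_i)$ that is orthogonal in $\bigoplus U_i$ to all trivial ones. For $|R|=r$, put $x_R=\sum_{i\in R}z_i$. All relations among $(U_i)_{i\in R}$ are trivial. Hence $(z_i)_{i\in R}$ minimizes $\sum_{i\in R}\|z_i\|^2$ among the decompositions of $x_R$ along these subspaces.

Take a basis adapted to $(U_i)_{i\in R}$ whose Gram matrix has eigenvalues in $[1,\kappa]$. Expand $x_R$ in it and assign each term to one subspace containing it. This gives a decomposition $x_R=\sum z_i'$ whose coefficient vectors $y_i$ have disjoint supports. Therefore
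$$r\sum_{i\in R}\|z_i\|^2\le\|x_R\|^2+\sum_{i<j}\|z_i'-z_j'\|^2\le\|x_R\|^2+\kappa(r-1)\sum_{i\in R}\|y_i\|^2\le\big(1+(r-1)\kappa\big)\|x_R\|^2.$$
Let $N=\sum_{i=1}^q\|z_i\|^2$, so that $\sum_{i\ne j}\langle z_i,z_j\rangle=-N$. Averaged over $R$, the quantities $\sum_{i\in R}\|z_i\|^2$ and $\|x_R\|^2$ equal $\frac rqN$ and $\frac rq\frac{q-r}{q-1}N$. We obtain $r(q-1)\le(1+(r-1)\kappa)(q-r)$, that is, $\kappa\ge q/(q-r)$.

(ii) Let $\cos(U,W)<1$ be the maximum of $\langle u,w\rangle$ over $u\in U$ and $w\in W$ of norm at most one and orthogonal to $U\cap W$. The pair $U,W$ is $\kappa$-split if and only if $\cos(U,W)\le(\kappa-1)/(\kappa+1)$. Indeed, principal vectors give one direction. For the other, pass to the quotient by $U\cap W$. There $u$ and $w$ have disjoint supports in the adapted basis, so $\|u+w\|^2\le\kappa\|u-w\|^2$.

Suppose that three subspaces have pairwise cosines at most $c<1$. Let $x$ be the largest cosine between two of their pairwise intersections. If $x>0$, we may assume $x=\langle u,w\rangle$ for unit vectors $u\in W_{\{1,3\}}$ and $w\in W_{\{2,3\}}$ orthogonal to $W_{\{1,2,3\}}$. Their projections onto $W_{\{1,2\}}$ have norms $a,b\le x$, so
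$$x\le ab+c\sqrt{(1-a^2)(1-b^2)}\le ab+c(1-ab)\le c+(1-c)x^2.$$
Since $x<1$, this gives $x\le c/(1-c)$. Restricting to one index thus lowers $1/c$ by at most one.

If (ii) failed, all cosines would be bounded by some $c$ with $1/c>m-1$. Restrict to a set of size $p-1$, with $p$ from Lemma 4. This leaves $q=m-p+1\geq3$ subspaces with a nontrivial relation and cosines less than $1/(q-1)$, contradicting (i) for $r=2$. ∎

**Theorem 6 (Structural bound).** *Let $W_1,\ldots,W_m\subseteq V$ be critical, with $m\le n$. If every $r$ of them are $\kappa$-split, where $2\le r<m$, then $1-1/\kappa\ge r/n$.*

*Proof.* Let $p$ be as in Lemma 4. If $p=1$, Lemma 5(i) gives $1-1/\kappa\ge r/m\ge r/n$.

If $p=m-2$, put $U_i=W_i^\perp$, $S=\{4,\ldots,m\}$ and $U=\sum_{j\in S}U_j$. The three subspaces of the restriction to $S$ are not split. Neither are their annihilators, which are the images of $U_1,U_2,U_3$ in $V/U$. By Lemma 4, these images have a nontrivial relation. It lifts to a relation among $U_1,\ldots,U_m$, which is nontrivial because trivial relations project to trivial ones. Lemma 5(i), applied to the $U_i$, again gives $1-1/\kappa\ge r/m$.

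In the remaining case $2\le p\le m-3$, Lemma 4 gives $2n\ge(m-1)(m-2)$. If $r\le p$, then $rm\le2n$ and Lemma 5(ii) proves the claim. If $r>p$, restrict to a set of size $p-1$. Every $r-p+1$ of the resulting subspaces are $\kappa$-split, so Lemma 5(i) yields
$$1-\frac1\kappa\ge\frac{r-p+1}{m-p+1}\ge\frac{2r}{(p+1)(m-p+1)}\ge\frac{2r}{(m-2)(m-1)}\ge\frac rn.\qquad∎$$

### 3.3 From lattices to subspaces

Let $\mathbb O$ be the ring of convergent real power series in $t$, and $\mathbb K$ its field of fractions. A *lattice* is the $\mathbb O$-span of a basis of $\mathbb K^n$. A basis $(x_i)$ is *adapted* to a lattice $L$ if $L=\bigoplus_it^{a_i}\mathbb Ox_i$ for some integers $a_i$. Lattices are *split* if they have a common adapted basis. Any two lattices are split, by the Smith normal form.

Given lattices $L_0,\ldots,L_m$, put $V=L_0/tL_0$ and write $\bar v$ for the class of $v\in L_0$. For $j\in\mathbb Z$, let $W_k^j$ be the image of $L_0\cap t^jL_k$ in $V$. These subspaces form a flag $\mathcal F_k$. If $L_0=\bigoplus\mathbb Ox_i$ and $L_k=\bigoplus t^{-a_i}\mathbb Ox_i$, then
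$$W_k^j=\operatorname{span}\{\bar x_i:a_i\ge j\}. \tag{3.1}$$
Split lattices therefore have split flags. The following converse is modeled on Horrocks' criterion, by which the splitting of a vector bundle can be tested on a hyperplane [8].

**Lemma 7.** *If every triple $L_0,L_k,L_l$ is split and the flags $\mathcal F_1,\ldots,\mathcal F_m$ have a common adapted basis, then $L_0,\ldots,L_m$ are split.*

*Proof.* Let $e_1,\ldots,e_n$ be adapted to the flags, and let $b_{ik}$ be the largest $j$ with $e_i\in W_k^j$. Fix $i$ and put $M_k=t^{b_{ik}}L_k$. We claim that for each $j\ge1$, there is $v\in L_0$ with $\bar v=e_i$ and $v\in M_k+t^jL_0$ for all $k\ge1$.

For $j=1$, any lift of $e_i$ works. Given $v$ for some $j$, write $v=y_k+t^ju_k$ with $y_k\in M_k$ and $u_k\in L_0$. Since triples are split,
$$u_k-u_l\in L_0\cap(t^{-j}M_k+t^{-j}M_l)=(L_0\cap t^{-j}M_k)+(L_0\cap t^{-j}M_l).$$
Thus $\bar u_k-\bar u_l\in U_k+U_l$, where $U_k=W_k^{b_{ik}-j}$. Consequently, the $h$th coordinate of $\bar u_k$ in the basis $e_1,\ldots,e_n$ is the same for all $k$ with $e_h\notin U_k$. Choosing coordinates one at a time, we find $u\in L_0$ with $\bar u-\bar u_k\in U_k$ for all $k$. Then $v-t^ju\in M_k+t^{j+1}L_0$, which proves the claim.

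For large $j$, we have $t^jL_0\subseteq M_k$. So each $e_i$ has a lift $x_i$ with $t^{-b_{ik}}x_i\in L_k$ for all $k$. The $x_i$ form a basis of $L_0$, and $\bigoplus_it^{-b_{ik}}\mathbb Ox_i\subseteq L_k$. By (3.1), the integers $b_{1k},\ldots,b_{nk}$ are a permutation of the exponents $a_i$ in a Smith form of the pair $L_0,L_k$. Comparing determinants shows that the inclusion is an equality. ∎

The inequality $m\le n$ in the next lemma is the Helly theorem of [10]. We derive it along with the first assertion.

**Lemma 8.** *Suppose that $L_0,\ldots,L_m$, $m\ge3$, are not split but every $m$ of them are. Then there are $W_k\in\mathcal F_k$ such that $W_1,\ldots,W_m$ are critical. Moreover, $m\le n$.*

*Proof.* By Lemma 7, the subspaces occurring in the flags are not split. A minimal non-split subcollection is critical. By Lemma 4, it contains at most one member of each flag. It needs a member of every flag, because any $m-1$ flags are split. This proves the first assertion, and Lemma 4 gives $n\ge\binom{m-1}p\ge m-1$.

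Suppose that $n=m-1$. Then $p\in\{1,m-2\}$, and the vectors in Lemma 4(ii) exhaust the basis. Hence the $W_k$ are lines in general position or hyperplanes in general position. Passing to dual lattices preserves splitting and replaces the flags by their annihilators, so we may assume that they are lines.

Let $W\in\mathcal F_k$ strictly contain $W_k$. For each $l\ne k$, the flags other than $\mathcal F_l$ are split, so $W$ is spanned by some of the lines $W_i$, $i\ne l$. In particular, $W\supseteq W_j$ for some $j\ne k$. Now take $l=j$. By general position, a nonzero vector in $W_j$ has a nonzero component along each of the other lines, so $W=V$.

Every flag is thus $0\subset W_k\subset V$. By (3.1), after multiplication by a power of $t$, each $L_k$ arises from $L_0$ by enlarging a single basis direction. In a basis adapted to $L_0,L_1,L_2$, the directions for $L_1$ and $L_2$ differ, so $L_0=L_1\cap L_2$. A basis adapted to $L_1,\ldots,L_m$ is then adapted to $L_0$, a contradiction. ∎

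### 3.4 Bounded error below the threshold

We use three standard facts from semialgebraic geometry [2, 3]. First-order formulas over $\mathbb R$ define semialgebraic sets. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function of $t>0$ has a convergent Puiseux expansion near $0$.

**Theorem 9 (Exact threshold).** *Let $3\le s\le n+1$ and $0\le\epsilon<\infty$. The supremum of $\delta(\mathcal A)$, over all families of any number of positive definite $n\times n$ matrices with $\delta_s(\mathcal A)\le\epsilon$, is finite if and only if $\epsilon<\epsilon_{n,s}$.*

*Proof.* Necessity is Lemma 3. For sufficiency, suppose that the supremum is infinite. By Lemma 2, it is already infinite for $d=n^2$, allowing repeated members.

By semialgebraic selection, there is a semialgebraic curve $\mathcal A(t)$ with $\delta_s(\mathcal A(t))\le\epsilon$ and $e^{\delta(\mathcal A(t))}\ge1/t$. For each set $R$ of $s$ indices, we also select invertible $X_R(t)$ and positive diagonal $D_{R,k}(t)$ with
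$$\operatorname{dist}(X_R^TA_kX_R,D_{R,k})\le\epsilon,\qquad k\in R. \tag{3.2}$$
After replacing $t$ by a power of $t$, the entries of all $A_k^{1/2}$, $X_R$ and $D_{R,k}^{1/2}$ lie in $\mathbb K$. Define the lattices
$$L_k=A_k^{-1/2}\mathbb O^n=\{v\in\mathbb K^n: v^TA_kv\text{ stays bounded as }t\downarrow0\}.$$

These lattices are not split. Otherwise, there would be a matrix $X$ over $\mathbb K$ and diagonal matrices $\Lambda_k$ of powers of $t$ with $A_k^{1/2}X\Lambda_k\in GL_n(\mathbb O)$. Then $\Lambda_kX^TA_kX\Lambda_k$ and its inverse would stay bounded, and so would $\delta(\mathcal A(t))$. On the other hand, (3.2) shows that the columns of $X_RD_{R,k}^{-1/2}$ form a basis of $L_k$ for $k\in R$. Hence every $s$ of the lattices are split.

Label a minimal non-split subfamily $L_0,\ldots,L_m$. Then $m\ge s$, and Lemma 8 gives $m\le n$ and a critical collection $W_1,\ldots,W_m$ in $V=L_0/tL_0$. If $s=n+1$, this is already a contradiction.

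Otherwise, equip $V$ with the inner product $\langle\bar v,\bar w\rangle=\lim_{t\downarrow0}v^TA_0w$. Let $R$ consist of $0$ and any $s-1$ indices from $[m]$. By (3.1), the columns of $X_RD_{R,0}^{-1/2}$ reduce to a basis of $V$ adapted to the corresponding $W_k$. By (3.2), its Gram matrix has eigenvalues in $[e^{-\epsilon},e^\epsilon]$. So every $s-1$ of the $W_k$ are $e^{2\epsilon}$-split. Theorem 6 gives $1-e^{-2\epsilon}\ge(s-1)/n$, which is the inequality $\epsilon\ge\epsilon_{n,s}$. ∎

## 4 Linear error bounds

In this section, $f\lesssim g$ means $f\le Cg$ for an absolute constant $C$, and $\mathcal O(g)$ denotes a quantity of norm $\lesssim g$. "Small" means smaller than a suitable absolute constant. We index the family by $0,\ldots,d$, and only use triples that contain $A_0$.

### 4.1 Perturbation results

If $\delta(\mathcal A)\le\eta$ with $\eta$ small, then after a congruence
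$$A_k=\Lambda_k(I+E_k)\Lambda_k,\qquad\Lambda_k=\operatorname{diag}\big(e^{\lambda_k(1)},\ldots,e^{\lambda_k(n)}\big),\qquad\Lambda_0=I,\qquad\|E_k\|\lesssim\eta. \tag{4.1}$$
For a fixed pair $i\ne j$, put $g_k=\lambda_k(i)-\lambda_k(j)$. To first order, a further congruence adds $\psi(g_k)$ to $E_k(i,j)$, where $\psi$ lies in
$$\Psi=\{g\mapsto\alpha e^g+\beta e^{-g}:\alpha,\beta\in\mathbb R\}.$$
Such pairwise linearizations underlie [1] and FFDIAG [18]. The next lemma bounds the remainder without any restriction on the $\Lambda_k$.

**Lemma 10.** *Assume (4.1), let $R=\{0,k,l\}$, and suppose that $\delta(A_0,A_k,A_l)\le\epsilon\le\eta$. If $0<\sigma\le\min\{1,\max_{h\in R}|g_h|\}$, there is $\psi\in\Psi$ with*
$$E_h(i,j)=\psi(g_h)+\mathcal O(\epsilon+\eta^2/\sigma),\qquad h\in R.$$

*Proof.* Choose $Y$ with $Y^TA_hY=\tilde\Lambda_h(I+F_h)\tilde\Lambda_h$ for $h\in R$, where $\tilde\Lambda_h=\operatorname{diag}(e^{\tilde\lambda_h(a)})$, $\tilde\Lambda_0=I$ and $\|F_h\|\lesssim\epsilon$. The matrices $Q_h=\Lambda_hY\tilde\Lambda_h^{-1}$ satisfy $Q_h^T(I+E_h)Q_h=I+F_h$. Hence
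$$Q_h^{-T}=Q_h+\mathcal O(\eta),\qquad Q_hQ_h^T=I-E_h+\mathcal O(\epsilon+\eta^2). \tag{4.2}$$

Put $u=u_h(i,a)=\lambda_h(i)-\tilde\lambda_h(a)$. Then $Q_h(i,a)=e^uY(i,a)$ and $Q_h^{-T}(i,a)=e^{-u}Y^{-T}(i,a)$. Let $f$ and $f'$ be the $i$th rows of $Y^{-T}-Y$ and $Q_h^{-T}-Q_h$. Both are $\mathcal O(\eta)$, since $Y=Q_0$. A direct calculation gives
$$(e^u-1)Y(i,a)=\frac{f_a-e^uf'_a}{e^u+1}.$$
Thus the $i$th rows of $Q_h$ and $Y$ differ by $\mathcal O(\eta)$. With $\rho_i(a)=\max_{h\in R}|u_h(i,a)|$ and $|e^u-1|\gtrsim\min\{1,|u|\}$, it follows that
$$\sum_a\min\{1,\rho_i(a)\}^2\,Q_h(i,a)^2\lesssim\eta^2,\qquad h\in R. \tag{4.3}$$
The same holds with $j$ in place of $i$.

We split the sum $\sum_aQ_h(i,a)Q_h(j,a)$ according to the sets
$$\mathcal I=\{a:\rho_i(a)\le\min\{1,\rho_j(a)\}\},\qquad\mathcal J=\{a\notin\mathcal I:\rho_j(a)\le1\}.$$
The remaining indices have $\rho_i(a),\rho_j(a)>1$ and contribute $\mathcal O(\eta^2)$, by (4.3).

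Since $\rho_i(a)+\rho_j(a)\ge\sigma$, we have $\rho_j\ge\sigma/2$ on $\mathcal I$. So the part of row $j$ of $Q_h$ indexed by $\mathcal I$ is $\mathcal O(\eta/\sigma)$. On $\mathcal I$, we also have $|u|\le1$, so replacing $e^uY(i,a)$ by $e^{-u}Y(i,a)$ changes row $i$ by $\mathcal O(\eta)$. Therefore
$$\sum_{a\in\mathcal I}Q_h(i,a)Q_h(j,a)=e^{-g_h}\sum_{a\in\mathcal I}Y(i,a)Y(j,a)+\mathcal O(\eta^2/\sigma).$$
On $\mathcal J$, we have $\rho_j<\rho_i$, and the same argument gives the analogous formula with $e^{g_h}$. The claim now follows from (4.2). ∎

We also need two interpolation estimates. Let $\psi\in\Psi$, $\sigma\le1$ and $b-a\ge\sigma$, and suppose that $|\psi(a)|,|\psi(b)|\le\omega$. The formula $\psi(g)\sinh(b-a)=\psi(a)\sinh(b-g)+\psi(b)\sinh(g-a)$ gives
$$|\psi(g)|\lesssim\omega\ \text{ on }[a-\sigma,b+\sigma],\qquad|\alpha e^g|+|\beta e^{-g}|\lesssim\omega/\sigma\ \text{ on }[a,b]. \tag{4.4}$$

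The following estimate uses the familiar device of splitting at spectral gaps; compare [15].

**Lemma 11.** *Let $S_k$ be symmetric matrices of order at most $n$ with $\|S_kS_l-S_lS_k\|\le\gamma$ for all $k,l$. Then there is an orthogonal $U$ such that each $U^TS_kU$ is within $\mathcal O(n^{3/2}\sqrt\gamma)$ of a diagonal matrix.*

*Proof.* We may assume $\gamma>0$. Put $w=\sqrt{8n\gamma}$ and start with the whole space as a single block. Whenever the compression of some $S_k$ to a block has consecutive eigenvalues at least $w$ apart, split the block at this gap.

Suppose that the commutators on the block are bounded by $2\gamma$. The off-diagonal part $Z$ of any other compression satisfies $\|S'Z-ZS''\|\le2\gamma$, where $S',S''$ are the two parts of the compression of $S_k$. Their spectra are separated by an interval of length $w$, so $\|Z\|\le2\gamma/w$. The commutator bound on each new block thus grows by at most $2(2\gamma/w)^2=\gamma/n$. There are fewer than $n$ splits, so the bound $2\gamma$ persists.

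At the end, each compression is within $nw$ of a multiple of the identity. The discarded parts have total norm at most $2n\gamma/w$. Any orthonormal basis compatible with the blocks gives $U$. ∎

### 4.2 A contraction step

**Lemma 12.** *There is an absolute constant $c>0$ with the following property. Suppose that $\delta(A_0,A_k,A_l)\le\epsilon$ for all $k,l$, that $\delta(\mathcal A)\le\eta$, and that*
$$0<\eta\le cn^{-9/2},\qquad\epsilon\le cn^{-15/2}\eta.$$
*Then $\delta(\mathcal A)\le\eta/2$.*

*Proof.* Assume (4.1). For a large constant $M$, put
$$\sigma=Mn^{7/2}\eta,\qquad\rho=n\sigma,\qquad\zeta=\epsilon+\eta^2/\sigma,\qquad\xi=n\epsilon+n^2\eta^2/\sigma.$$
We choose $c$ after $M$, so that $\rho$ is small. Note that $\zeta,\xi\lesssim\eta\le\rho$. Join $i$ and $j$ if $\max_k|\lambda_k(i)-\lambda_k(j)|<\sigma$, and call the connected components *clusters*.

*Decoupling the clusters.* Fix $i<j$ in different clusters, and let $g_p\ge0$ and $g_q\le0$ be the largest and smallest $g_k$. Lemma 10 for $\{0,p,q\}$ gives a function $\psi(g)=\alpha e^g+\beta e^{-g}$. We claim that
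$$E_l(i,j)=\psi(g_l)+\mathcal O(\zeta)\qquad\text{for every }l.$$
By symmetry, assume $g_l\ge0$. If $g_p\ge\sigma$, Lemma 10 for $\{0,p,l\}$ gives $\psi_l$, and $\psi_l-\psi$ is $\mathcal O(\zeta)$ at $0$ and $g_p$. Otherwise, $g_q\le-\sigma$ and $g_l<\sigma$. Then $\{0,q,l\}$ gives $\psi_l$, and $\psi_l-\psi$ is $\mathcal O(\zeta)$ at $g_q$ and $0$. In both cases, (4.4) shows that $\psi_l(g_l)-\psi(g_l)=\mathcal O(\zeta)$, proving the claim. Applying (4.4) on $[g_q,g_p]$ also gives $|\alpha e^{g_k}|+|\beta e^{-g_k}|\lesssim\eta/\sigma$ for all $k$.

Define a matrix $T$ by $T(i,j)=-\alpha$ and $T(j,i)=-\beta$ for all such pairs, with zeros within clusters. Put $T_k=\Lambda_kT\Lambda_k^{-1}$, and let $\hat E_k$ be the block diagonal part of $E_k$ with respect to the clusters. Then
$$\|T_k\|\lesssim n\eta/\sigma\le1,\qquad\|T_k+T_k^T\|\lesssim n\eta,\qquad E_k+T_k+T_k^T=\hat E_k+\mathcal O(n\zeta).$$
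The derivative of $x\mapsto e^{xT_k^T}(I+E_k)e^{xT_k}$ on $[0,1]$ equals $T_k+T_k^T+\mathcal O(n^2\eta^2/\sigma)$. Hence
$$e^{T^T}A_ke^T=\Lambda_k\big(I+\hat E_k+\mathcal O(\xi)\big)\Lambda_k.$$
Apply the further congruence $(I+\hat E_0)^{-1/2}$. We obtain a family $(B_k)$, congruent to $\mathcal A$, and block diagonal matrices $\hat B_k$ with $\hat B_0=I$ and $\operatorname{dist}(B_k,\hat B_k)\lesssim\xi$. Each diagonal block of $\hat B_k$ is a positive multiple of a matrix $I+\mathcal O(\rho)$.

*Diagonalizing within a cluster.* Fix a cluster, and let $J$ consist of the corresponding columns of $I$. Rescale each pair $B_k,\hat B_k$ so that $G_k:=J^T\hat B_kJ=I+\mathcal O(\rho)$. Put
$$H_k=B_0^{1/2}(B_0+B_k)^{-1}B_0^{1/2}=(I+\hat B_k)^{-1}+\mathcal O(\xi),\qquad S_k=J^TH_kJ-\tfrac12I=\mathcal O(\rho).$$

Given $k,l$, choose $Y$ and positive diagonal $D_h$, with $D_0=I$, such that $\operatorname{dist}(Y^TB_hY,D_h)\le\epsilon$ for $h\in\{0,k,l\}$. Then $B_0^{1/2}Y=Q+\mathcal O(\epsilon)$ for an orthogonal $Q$, and $H_h=Q(I+D_h)^{-1}Q^T+\mathcal O(\epsilon)$. The commuting symmetric matrices $K_h=Q(I+D_h)^{-1}Q^T-\frac12I$ therefore satisfy
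$$K_hJ=J\big(S_h+\mathcal O(\epsilon)\big)+N_h,\qquad J^TN_h=0,\qquad\|N_h\|\lesssim\xi.$$
It follows that $J^TK_kK_lJ=S_kS_l+\mathcal O(\rho\epsilon+\xi^2)$. The left side is symmetric, so $\|S_kS_l-S_lS_k\|\lesssim\rho\epsilon+\xi^2$.

By Lemma 11, one orthogonal congruence makes all $S_k$ diagonal up to an error $\mathcal O(n^{3/2}(\sqrt{\rho\epsilon}+\xi))$. Since $(I+G_k)^{-1}=\frac12I+S_k+\mathcal O(\xi)$, it does the same for all $G_k$. Treating each cluster in this way gives
$$\delta(\mathcal A)\lesssim n^{3/2}\big(\sqrt{\rho\epsilon}+\xi\big)\le\big(\sqrt{Mc}+c+1/M\big)\eta.$$
The implied constant does not depend on $M$ or $c$. Choosing $M$ large and then $c$ small completes the proof. ∎

### 4.3 Main bounds

**Theorem 13 (Linear bound at low noise).** *There are absolute constants $c_0,C_0>0$ such that the following holds. If $\delta(A_0,A_k,A_l)\le\epsilon\le c_0n^{-12}$ for all $k,l$, then*
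$$\delta(A_0,\ldots,A_d)\le C_0n^{15/2}\epsilon.$$

*Proof.* We may assume $\epsilon>0$, since the case $\epsilon=0$ follows by taking a limit. With $c$ from Lemma 12, put $c_0=c^2$, $C_0=1/c$ and $\eta=C_0n^{15/2}\epsilon$. For $x\in[0,1]$, let $\mathcal A(x)$ have the members $(1-x)A_0+xA_k$. Each triple of $\mathcal A(x)$ that contains $A_0$ consists of convex combinations of the corresponding original triple, so it still has $\delta\le\epsilon$.

The function $\delta(\mathcal A(x))$ is continuous and vanishes at $x=0$. By Lemma 12, it never takes the value $\eta$. Hence $\delta(\mathcal A(1))<\eta$. ∎

In Theorem 13, one may take for $A_0$ the average of $A_1,\ldots,A_d$, which is the matrix used for whitening in [7]. Appending it does not change $\delta$. When it is small enough, $\max_{k,l}\delta(A_0,A_k,A_l)$ thus determines $\delta(\mathcal A)$ up to a factor polynomial in $n$.

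**Theorem 14 (Local-to-global bound).**

*(i) Let $3\le s\le n+1$ and $\epsilon<\epsilon_{n,s}$. There is $C=C(n,s,\epsilon)$ such that $\delta(\mathcal A)\le C\delta_s(\mathcal A)$ whenever $\delta_s(\mathcal A)\le\epsilon$.*

*(ii) There is $C_n$ such that $\delta(\mathcal A)\le C_n\delta_{n+1}(\mathcal A)$ for every family. No finite function of $\delta_n(\mathcal A)$ bounds $\delta(\mathcal A)$.*

*Proof.* For (i), use Theorem 13 if $\delta_s\le c_0n^{-12}$, and Theorem 9 otherwise.

For (ii), consider the function $F(x)=\sup\{e^{\delta(\mathcal A)}:d=n^2,\ e^{\delta_{n+1}(\mathcal A)}\le x\}$ for $x\ge1$. It is nondecreasing and semialgebraic, and it is finite by Theorem 9. It therefore grows at most polynomially. Together with Lemma 2, this gives $\delta\le C_n'(1+\delta_{n+1})$ for all families, and Theorem 13 removes the additive constant. The last assertion, with the function understood to be nondecreasing, follows from Lemma 3 for $n\ge3$. For $n=2$, it follows from $\delta_2=0$ and the families $\mathcal A_\tau$, since the lower bound in Lemma 3 is also valid for $n=2$. ∎

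**Remark 15.** Measuring perturbations relatively is essential. For $n\ge3$, consider the $n+1$ matrices $a_ka_k^T+\tau I$, with $a_k$ as in Section 3.1. Any $n$ of them are within absolute distance $\tau$ of an SDC family. However, the matrices $a_ka_k^T$ are linearly independent, while an SDC family spans at most $n$ dimensions. The absolute distance of the whole family from being SDC therefore stays bounded away from zero as $\tau\to0$.

## 5 Conclusions

We have shown that subfamilies of size $s$ control the relative distance of a positive definite family from being SDC exactly when their own distance stays below $\frac12\log\frac n{n-s+1}$. The control is linear and uniform in the number and the conditioning of the matrices, and the regular simplex attains every finite threshold. The constants in Theorem 14 come from a degeneration argument and are not explicit, and we do not claim that the exponents in Theorem 13 are optimal. It remains open whether a constant polynomial in $n$ is possible for triples at all noise levels up to a fixed fraction of the threshold.

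## References

[1] B. Afsari. Sensitivity analysis for the problem of matrix joint diagonalization. *SIAM J. Matrix Anal. Appl.*, 30, 2008.

[2] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[3] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[4] J. Dymara and T. Januszkiewicz. Cohomology of buildings and their automorphism groups. *Invent. Math.*, 150, 2002.

[5] N. Filonov and I. Kachkovskiy. A Hilbert–Schmidt analog of Huaxin Lin's theorem. arXiv:1008.4002, 2010.

[6] Z. Grinbaum-Reizis and I. Oppenheim. Curvature criterion for vanishing of group cohomology. arXiv:1912.05839, 2019.

[7] H. He and D. Kressner. A randomized algorithm for simultaneously diagonalizing symmetric matrices by congruence. arXiv:2402.16557, 2024.

[8] G. Horrocks. Vector bundles on the punctured spectrum of a local ring. *Proc. London Math. Soc. (3)*, 14, 1964.

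[9] A. Jafari and K. Kaveh. Helly theorems for lattice of flats of a matroid. arXiv:2610.36566, 2026.

[10] R. Kashyap, K. Kaveh, C. Manon, and B. Tsvelikhovskiy. A Helly theorem for the Bruhat–Tits building. arXiv:2611.17844, 2026.

[11] M. Kassabov. Subspace arrangements and property T. arXiv:0911.1983, 2009.

[12] A. A. Klyachko. Equivariant bundles on toral varieties. *Math. USSR-Izv.*, 35, 1990.

[13] S. Knabe. Energy gaps and elementary excitations for certain VBS-quantum antiferromagnets. *J. Stat. Phys.*, 52, 1988.

[14] T. H. Le and T. N. Nguyen. Simultaneous diagonalization via congruence of Hermitian matrices: some equivalent conditions and a numerical solution. *SIAM J. Matrix Anal. Appl.*, 43, 2022.

[15] C. Pearcy and A. Shields. Almost commuting matrices. *J. Funct. Anal.*, 33, 1979.

[16] D. T. Pham. Joint approximate diagonalization of positive definite Hermitian matrices. *SIAM J. Matrix Anal. Appl.*, 22, 2001.

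[17] A. Polishchuk and L. Positselski. *Quadratic Algebras*. American Mathematical Society, 2005.

[18] A. Ziehe, P. Laskov, G. Nolte, and K.-R. Müller. A fast algorithm for joint diagonalization with non-orthogonal transformations and its application to blind source separation. *J. Mach. Learn. Res.*, 5, 2004.
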